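# Smooth Control Barrier Functions from Lipschitz Evading Maneuvers Under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of states that a fixed evading maneuver keeps safe under input constraints. The supremum $H$ of the constraint function along the maneuver is known to be a Zeroing Control Barrier Function (ZCBF) on this set if $H$ is differentiable, but $H$ can have kinks and jumps. We remove this hypothesis for maneuvers whose closed loop is Lipschitz near the set. The entire set is then the zero sublevel set of a $\mathcal C^k$ ZCBF, negative on the interior, for every linear gain above $k\lambda^*$. Here $\lambda^*$ is at most the Lipschitz constant. For compact sets, it is the exact threshold among such $\mathcal C^1$ ZCBFs whose condition the maneuver satisfies. Every superlinear class-$\mathcal K$ function admits a $\mathcal C^\infty$ ZCBF. If the data are $\mathcal C^k$ and the supremum is attained in locally bounded time, we compute a $\mathcal C^k$ ZCBF with any positive gain from one finite rollout. We end with a strong-gravity problem in which $H$ jumps, and a system for which the bound $k\lambda^*$ is optimal for every $k$.

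## I. Introduction

Control Barrier Functions (CBFs) convert a state constraint into one affine condition on the input [1]. When the constraint has high relative degree and the input is bounded, it is hard to keep that condition feasible. Breeden and Panagou [2], extending [3], fix an admissible *evading maneuver* $u^*$ and let $H(x)$ be the supremum of the constraint function along the resulting trajectory. Their main theorem [2, Thm. 1] states that $H$ is a ZCBF on $S_H=\{H\le0\}$, provided that $H$ is finite and differentiable. In this paper, we ask how smooth a ZCBF for $S_H$ can be without that hypothesis, and at what cost in gain.

The hypothesis is restrictive. Two competing maximizing times typically produce a kink in $H$, and a separatrix can produce a jump. The set $S_H$ may also have corners, in which case no function with nonzero gradient on the boundary describes it.

Several lines of work address these difficulties. The approach of [2] is extended to disturbances in [4]. Backup CBFs [5], [6] use a terminal set and impose one constraint for each time in a horizon, and [7] develops the theory of this infinite family. Soft-minimum methods [8], [9] recover a single smooth constraint but certify an inner approximation, and the feasibility guarantee in [9] requires strict safety. The works [10]–[12] keep the whole set and give up differentiability. The closest converse result is [13, Thm. IV.3], which concerns sets that already have a $\mathcal C^1$ defining function. Its part (ii) smooths essentially the same supremum when interior trajectories stay away from the boundary. The class-$\mathcal K$ function there results from the proof and cannot be prescribed.

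This paper gives two constructions that keep all of $S_H$, use a single smooth constraint, and need neither a terminal set nor strict safety. The first requires that the closed loop be Lipschitz near $S_H$ and assumes nothing about the regularity of $H$ or of $\partial S_H$. It gives a $\mathcal C^k$ ZCBF for every gain above $k\lambda^*$, where $\lambda^*$ measures how quickly perturbations must decay for the maneuver to succeed. To our knowledge, this tradeoff between smoothness and gain is new. The second construction uses one rollout per state. It applies to $\mathcal C^k$ data when $H$ is continuous and $S_H$ is compact, or when the maximizing time is locally bounded. We then show on a planar system that the factor $k$ cannot be lowered, whichever controls are used.

## II. Preliminaries

### A. Notation

Let $\|\cdot\|$ be the 2-norm, $s_+=\max\{s,0\}$, $D^j$ the $j$th derivative in the state, and $L_Xb=\frac{\partial b}{\partial x}X$. We write $\alpha\in\mathcal K$ if $\alpha:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\alpha(0)=0$. Such an $\alpha$ is *Osgood* if $\int_0^1ds/\alpha(s)=\infty$. Constants $C$, $C_j$ may change between lines.

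We use the following consequence of the mean value theorem. Suppose a function is $\mathcal C^k$ on an open set $O$ and tends to zero, with its derivatives up to order $k$, at every point of $\partial O$. Then its extension by zero is $\mathcal C^k$, and those derivatives vanish off $O$.

### B. Model and Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$
with $f,g$ locally Lipschitz and $U\subset\mathbb R^m$ compact. The safe set is $S=\{h\le0\}$, where $h$ is continuous. No restriction is placed on its relative degree.

**Definition 1** ([1]). A function $B\in\mathcal C^1(\mathbb R^n)$ is a *ZCBF with rate* $\alpha\in\mathcal K$ if
$$\min_{u\in U}\,[L_fB(x)+L_gB(x)u]\le\alpha(-B(x))\quad\text{whenever }B(x)\le0. \tag{2}$$
If $\alpha(s)=\lambda s$, we call $\lambda$ the *gain*.

Fix $u^*:\mathbb R^n\to U$. Let $F=f+gu^*$, let $\phi_t$ be its flow, and let $\psi_h(t;x)=h(\phi_t(x))$. Define
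$$H(x)=\sup_{t\ge0}\psi_h(t;x),\qquad S_H=\{H\le0\},\qquad\Omega=\operatorname{int}S_H,$$
where the supremum is taken over the interval of existence and may be infinite. We exclude the trivial cases $S_H=\emptyset$ and $S_H=\mathbb R^n$. The following assumption holds throughout.

**Assumption 1.** The maneuver $u^*$ is locally Lipschitz, its trajectories from $S$ exist for all $t\ge0$, and $F$ is $L$-Lipschitz on $\mathcal N=\{x:\operatorname{dist}(x,S_H)\le2\}$.

The radius 2 is a normalization, and the last requirement is automatic if $S_H$ is compact. Unlike [2], we do not allow discontinuous maneuvers.

Condition (2) alone says little when the gradient may vanish, since every smooth nonnegative function satisfies it. Following the comparison approach of [14], we therefore ask for more.

**Definition 2.** A function $B\in\mathcal C^1(\mathbb R^n)$ is an *exact ZCBF with rate* $\alpha$ if $\{B\le0\}=S_H$ and, for some Osgood $\omega\in\mathcal K$,
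$$L_FB\le\alpha(-B)\ \text{ on }S_H,\qquad L_FB\le\omega(B)\ \text{ off }S_H. \tag{3}$$
It is *full* if also $\{B<0\}=\Omega$.

Since $u^*(x)\in U$, (3) implies (2). It also yields safety without any regularity of the controller.

**Lemma 1.** *Let $B$ be an exact ZCBF. Let $x(\cdot)$ solve (1) with a measurable input, and suppose that $\frac d{dt}B(x(t))$ obeys the bounds in (3) almost everywhere. If $x(0)\in S_H$, then $x(t)$ remains in $S_H$. If $\alpha$ is Osgood and $B(x(0))<0$, then $B(x(t))$ remains negative.*

*Proof.* Rising from $0$ to a value $c>0$ takes time at least $\int_0^cds/\omega(s)=\infty$. Rising from $-c$ to $0$ takes time at least $\int_0^cds/\alpha(s)$. ∎

**Problem 1.** Without assuming that $H$ is differentiable, construct exact ZCBFs of class $\mathcal C^k$ and determine which rates they admit.

## III. Methodologies

### A. General Case

Our approach is to replace $H$ by a Lipschitz measure of how far the maneuver is from failing, and then to smooth that measure. For $\nu\ge0$, call $b:\mathbb R^n\to[0,\infty)$ a *$\nu$-margin* if it is Lipschitz, vanishes off $\Omega$, and satisfies
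$$b(\phi_t(x))\ge e^{-\nu t}b(x),\qquad x\in\Omega,\ t\ge0.$$
A $\nu$-margin satisfies $L_Fb\ge-\nu b$ wherever it is differentiable. Define
$$d_-=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)\},\qquad d_+=\min\{1,\operatorname{dist}(\cdot,S_H)\}.$$

**Lemma 2.** *The set $S_H$ is closed, and $S_H$ and $\Omega$ are forward invariant under $F$. The function $d_-$ is an $L$-margin, and $L_Fd_+\le Ld_+$ almost everywhere.*

*Proof.* The set $S_H$ is closed because each $\phi_t$ is continuous on $S$, and invariant by the semigroup property. Since $\phi_t$ is an open map, $\Omega$ is invariant too.

If $0<d_+(x)<1$, let $z\in S_H$ be nearest to $x$. For small $s>0$,
$$d_+(\phi_s(x))\le\|\phi_s(x)-\phi_s(z)\|\le e^{Ls}d_+(x).$$
At all other points $d_+$ has an extremum. This proves the claim about $d_+$.

If $0<d_-(x)<1$, let $z\in\partial\Omega$ be nearest to $x$. Invariance gives $\phi_{-s}(z)\notin\Omega$, so $d_-(\phi_{-s}(x))\le e^{Ls}d_-(x)$ for small $s>0$. This inequality is trivial if $d_-(x)=1$. Thus $\dot d_-\ge-Ld_-$ almost everywhere along each trajectory in $\Omega$, and we integrate. ∎

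The distance need not be the best margin. Define
$$V_\nu(x)=\min\Big\{1,\ \inf\int_0^Te^{\nu t}\|\dot y(t)-F(y(t))\|\,dt\Big\}, \tag{4}$$
where the infimum is over $T\ge0$ and absolutely continuous paths with $y(0)=x$ and $h(y(T))>0$. This is the least weighted perturbation that defeats the maneuver. Path costs of this kind are used to build Lipschitz Lyapunov functions in [15], and an exponential weight appears in [10]. The *critical gain* is
$$\lambda^*=\inf\{\nu\ge0:\ V_\nu>0\text{ on }\Omega\}. \tag{5}$$
Note that $V_\nu$ is nondecreasing in $\nu$.

**Lemma 3.** *$V_\nu$ is a 1-Lipschitz $\nu$-margin. If some $\nu$-margin is positive on $\Omega$, then $\lambda^*\le\nu$.*

*Proof.* Off $S_H$ we have $V_\nu=0$. If a path of duration $s$ and cost $c$ joins $x'$ to $x$, concatenation gives $V_\nu(x')\le c+e^{\nu s}V_\nu(x)$. Straight segments with $s\to0$ show that $V_\nu$ is 1-Lipschitz, so it vanishes off $\Omega$. Trajectories of $F$ have $c=0$, which gives the margin inequality.

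Now let $b$ be an $M$-Lipschitz $\nu$-margin and $y$ a path as in (4). Take $t$ at which $y$ and $b\circ y$ are differentiable. If $y(t)\in\Omega$, comparing $y(t+s)$ with $\phi_s(y(t))$ gives
$$\tfrac d{dt}b(y)\ge-\nu b(y)-M\|\dot y-F(y)\|.$$
This also holds if $y(t)\notin\Omega$, since $b\circ y$ then has a minimum at $t$. Multiply by $e^{\nu t}$, integrate, and use $b(y(T))=0$ to obtain $V_\nu\ge\min\{1,b/M\}$. ∎

To smooth a margin, we use Lieberman's implicit mollification [16] and track its effect on the Lie derivative.

**Lemma 4.** *Let $b:\mathbb R^n\to[0,1]$ be 1-Lipschitz and constant on $\{\operatorname{dist}(\cdot,S_H)>1\}$. Let $X=F$ or $X=-F$, and suppose $L_Xb\ge-\nu b$ almost everywhere, with $\nu\ge0$. For each $\nu'>\nu$ there is a $\mathcal C^\infty$ function $\rho$ on $\{b>0\}$ with*
$$\tfrac12b\le\rho\le\min\{1,2b\},\qquad L_X\rho\ge-\nu'\rho,\qquad\|D^j\rho\|\le C_j\rho^{1-j}\quad(j\ge1).$$

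*Proof.* Choose $\varepsilon\in(0,\frac12]$ with $(\nu+L\varepsilon)/(1-\varepsilon)\le\nu'$. Let $\eta$ be a smooth probability density supported in the unit ball, and put
$$Q(x,s)=\int b(x-\varepsilon sz)\,\eta(z)\,dz.$$
The map $Q(x,\cdot)$ is an $\varepsilon$-contraction of $[0,1]$. Its fixed point $\rho(x)$ satisfies $|\rho-b|\le\varepsilon\rho$, which gives the first claim.

For $s>0$, $Q$ is smooth, and its derivatives in $(x,s)$ of order $j\ge1$ are bounded by $C_js^{1-j}$. To see this, place one derivative on $b$ and the others on the rescaled kernel. Since $|\partial_sQ|\le\varepsilon$, the implicit function theorem shows that $\rho$ is smooth where $b>0$.

Differentiating $\rho=Q(x,\rho)$ a total of $j$ times expresses $(1-\partial_sQ)D^j\rho$ as a sum of terms
$$\partial_x^i\partial_s^lQ\cdot D^{j_1}\rho\cdots D^{j_l}\rho,\qquad i+j_1+\dots+j_l=j,\quad(i,l)\ne(0,1). \tag{6}$$
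By induction on $j$, each term is at most $C\rho^{1-i-l}\rho^{\,l-(j-i)}=C\rho^{1-j}$.

Finally, with $y=x-\varepsilon\rho(x)z$,
$$(1-\partial_sQ)\,L_X\rho(x)=\int Db(y)\,X(x)\,\eta(z)\,dz.$$
If $Db(y)\ne0$, then $x,y\in\mathcal N$. Hence $Db(y)X(x)\ge-\nu b(y)-L\varepsilon\rho(x)$ for almost every $z$ in the unit ball. The integral is therefore at least $-(\nu+L\varepsilon)\rho(x)$, and the choice of $\varepsilon$ completes the proof. ∎

Apply Lemma 4 with $b=d_+$, $X=-F$, $\nu=L$ and $\nu'=L+1$ to obtain $\rho_+$. Set $B_+=e^{-1/\rho_+}$ off $S_H$ and $B_+=0$ on $S_H$. Since $\|D^jB_+\|\le C_j\rho_+^{-2j}e^{-1/\rho_+}$, we have $B_+\in\mathcal C^\infty(\mathbb R^n)$. Off $S_H$,
$$L_FB_+\le(L+1)B_+\log(1/B_+).$$
Thus $B_+$ satisfies the second half of (3) with $\omega(s)=(L+1)s\log(e+1/s)$. Every ZCBF constructed below equals $B_+$ off $S_H$, so only its negative part remains to be built.

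Let $\Gamma$ be the set of points whose forward trajectory lies entirely in $\partial\Omega$. Our first main result follows.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For every integer $k\ge1$ and every $\lambda>k\lambda^*$, there is a full exact ZCBF of class $\mathcal C^k$ with gain $\lambda$. Its gradient is bounded.*

*(b) For every $\alpha\in\mathcal K$ with $\alpha(s)/s\to\infty$ as $s\downarrow0$, there is a full exact ZCBF of class $\mathcal C^\infty$ with rate $\alpha$.*

*(c) If a full exact ZCBF has gain $\lambda$ and its gradient is bounded on $S_H$, then $\lambda\ge\lambda^*$.*

*(d) We have $\lambda^*\le L$. If $S_H$ is compact, $F\in\mathcal C^1$, and $\|(D\phi_T)^{-1}\|<e^{\nu T}$ on $\Gamma$ for some $T>0$ and $\nu\ge0$, then $\lambda^*\le\nu$. In particular, $\lambda^*=0$ in this setting if $\Gamma=\emptyset$.*

*Proof.* (a) Choose $\beta>k$ and $\lambda^*<\nu<\nu'$ with $\beta\nu'\le\lambda$. Then $\{V_\nu>0\}=\Omega$. Apply Lemma 4 with $b=V_\nu$ and $X=F$, extend $\rho$ by zero, and set
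$$B=B_+-\rho^\beta.$$
For $j\le k$, $\|D^j\rho^\beta\|\le C\rho^{\beta-j}$, which is bounded and tends to zero at $\partial\Omega$. Hence $B\in\mathcal C^k$, and $DB=0$ on $\partial S_H$. On $\Omega$,
$$L_FB=-\beta\rho^{\beta-1}L_F\rho\le\beta\nu'\rho^\beta\le\lambda(-B).$$

(b) Apply Lemma 4 with $b=d_-$, $X=F$ and $\nu'=L+1$. The function $\sigma=\log(1/\rho)\ge0$ satisfies $L_F\sigma\le\nu'$ and $\|D^j\sigma\|\le C_je^{j\sigma}$ on $\Omega$.

The function $A(z)=e^z\alpha(e^{-z})/\nu'$ is positive and continuous on $[0,\infty)$ and tends to infinity. Let $c=\min A>0$. Choose $z_i\ge1$ with $z_{i+1}\ge z_i+1$ and $A\ge(i+1)c$ on $[z_i,\infty)$. Let $\theta$ be a smooth nondecreasing step, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put
$$A_1(z)=c+c\sum_{i\ge1}\theta(z-z_i).$$
Then $A_1\le A$ on $[0,\infty)$, $A_1\to\infty$, and each derivative of $A_1$ of positive order is bounded. Hence the solution of $\Theta'=A_1(\Theta)$, $\Theta(0)=0$, is global. It satisfies $\Theta(\sigma)/\sigma\to\infty$ and $|\Theta^{(j)}|\le C_j(1+\Theta)^j$.

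Set $B=-e^{-\Theta(\sigma)}$ on $\Omega$ and $B=B_+$ elsewhere. For every $j$, as $x$ approaches $\partial\Omega$ from inside,
$$\|D^jB\|\le C_j(1+\Theta)^je^{-\Theta+j\sigma}\to0.$$
Thus $B\in\mathcal C^\infty$. On $\Omega$, $L_FB\le\nu'e^{-\Theta}A(\Theta)=\alpha(-B)$.

(c) The function $(-B)_+$ is Lipschitz, and by (3) it is a $\lambda$-margin. It is positive on $\Omega$, so Lemma 3 applies.

(d) Lemmas 2 and 3 give $\lambda^*\le L$. For the second claim, let $x_0\in\Gamma$. On a ball about $\phi_T(x_0)\in\partial\Omega$, the inverse of $\phi_T$ is $e^{\nu T}$-Lipschitz and maps points outside $\Omega$ to points outside $\Omega$. Therefore
$$d_-(\phi_T(x))\ge e^{-\nu T}d_-(x)$$
for all $x\in\overline\Omega$ in some open set $W\supseteq\Gamma$. Each point of the compact set $\overline\Omega\setminus W$ eventually enters $\Omega$ and stays there. So there are an integer $N_0$ and $c>0$ with $d_-\circ\phi_{N_0T}\ge c$ on that set.

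Given $\nu'>\nu$, choose an integer $N>N_0$ with $\nu N+LN_0\le\nu'N$, and let $x\in\Omega$. If $\phi_{iT}(x)\in W$ for all $0\le i<N-N_0$, then Lemma 2 gives $d_-(\phi_{NT}(x))\ge e^{-\nu'NT}d_-(x)$. Otherwise it gives $d_-(\phi_{NT}(x))\ge c'$, where $c'=ce^{-LNT}$. In both cases, $\bar d=\min\{d_-,c'\}$ satisfies
$$\bar d(\phi_{NT}(x))\ge e^{-\nu'NT}\bar d(x).$$
Consequently, the infimum in $b(x)=\inf_{t\ge0}e^{\nu't}\bar d(\phi_t(x))$ is attained on $[0,NT]$. Thus $b$ is Lipschitz on $\overline\Omega$, positive on $\Omega$, and zero on $\partial\Omega$. Extended by zero, it is a $\nu'$-margin. Lemma 3 gives $\lambda^*\le\nu'$, and we let $\nu'\downarrow\nu$. ∎

For compact $S_H$, parts (a) and (c) identify $\lambda^*$ as the infimal gain of a full exact $\mathcal C^1$ ZCBF. Part (b) includes Osgood rates such as $s\log(e+1/s)$. Part (d) bounds the gain using only the trajectories that never leave the boundary.

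**Remark 1.** Let $B$ be an exact ZCBF with gain $\lambda$, let $\lambda'>\lambda$, and suppose $U$ is convex. Given a continuous nominal controller $u_{\rm nom}$, consider the filter
$$u(x)=\operatorname*{arg\,min}_{u\in U}\|u-u_{\rm nom}(x)\|^2\quad\text{s.t.}\quad L_fB+L_gB\,u\le\lambda'(-B). \tag{7}$$
On $\{B<0\}$, $u^*$ satisfies the constraint strictly, so (7) is feasible and, by Berge's maximum theorem, continuous. By Lemma 1, no closed-loop solution leaves $\{B<0\}$.

**Remark 2.** If $\lambda>kL$, we may use $d_-$ in place of $V_\nu$ in part (a). Then $B$ depends on the maneuver only through $S_H$ and $L$. The same $B$ therefore satisfies (3) for every locally Lipschitz feedback that keeps $S_H$ invariant and whose closed loop is $L$-Lipschitz on $\mathcal N$. The filter (7) alters none of these feedbacks.

The construction above uses trajectories from many initial states. We next give one that needs only the trajectory from the current state.

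### B. Special Case of Continuous $H$

In this section, $F$ and $h$ are $\mathcal C^k$ near $S_H$ for some $k\ge1$, and $H|_S$ is continuous at every point of $S_H$. Then $O=\{H<0\}$ is open and forward invariant. Write
$$H_T(x)=\max_{0\le t\le T}\psi_h(t;x).$$

Instead of locating a maximizer, we slide a decaying profile past the predicted clearance and measure their overlap. Let $\gamma:\mathbb R\to(0,\infty)$ be smooth and onto, with $\gamma'<0$, and fix $\delta\in(0,1]$. For $x\in O$, the clearance is $a(t)=-\psi_h(t;x)\ge|H(x)|>0$. Define $\tau(x)$ by the scalar equation
$$G(x,\tau)=\delta^2,\qquad G(x,\tau)=\int_0^\infty\frac{(q(t)-1)_+^{k+1}}{a(t)}\,dt,\qquad q(t)=\frac{\gamma(\tau+t)}{a(t)}. \tag{8}$$
This can be viewed as a smooth, fixed-policy version of the weighted value functions in [10], [11]. The factor $1/a$ ensures that even a brief close approach contributes enough to the integral.

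**Lemma 5.** *Equation (8) has a unique solution $\tau\in\mathcal C^k(O)$. It satisfies $\gamma(\tau)>|H|$ and $L_F\tau\le1$. If $M$ bounds $a$ and $|\dot a|$ on $[t_0,t_0+1]$, then*
$$\gamma(\tau+t_0+\delta)\le\kappa\,a(t_0),\qquad\kappa=(1+\delta)\big(1+(2M\delta)^{1/(k+1)}\big). \tag{9}$$

*Proof.* The integrand vanishes once $\gamma(\tau+t)\le|H(x)|$. Locally in $(x,\tau)$, the integral therefore runs over a fixed bounded interval, so $G\in\mathcal C^k$. Moreover, $G=0$ if $\gamma(\tau)\le|H|$, $G\to\infty$ as $\tau\to-\infty$, and $\partial_\tau G<0$ wherever $G>0$. This gives existence, uniqueness and $\gamma(\tau)>|H|$. The implicit function theorem gives $\tau\in\mathcal C^k$.

By the semigroup property, $G(\phi_s(x),\tau+s)$ is the integral in (8) restricted to $[s,\infty)$. It is thus at most $G(x,\tau)$. Hence $\tau(\phi_s(x))\le\tau(x)+s$, and $L_F\tau\le1$.

Put $a_0=a(t_0)$. On the interval $[t_0,t_0+\delta a_0/M]\subseteq[t_0,t_0+\delta]$, we have $a\le(1+\delta)a_0\le2a_0$. Therefore
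$$\delta^2\ge\frac{\delta a_0}{M}\cdot\frac1{2a_0}\left(\frac{\gamma(\tau+t_0+\delta)}{(1+\delta)a_0}-1\right)_+^{k+1},$$
which rearranges to (9). ∎

Our second main result turns $\tau$ into a ZCBF. Functions of $\tau$ are understood to be zero off $O$.

**Theorem 2.** *Let Assumption 1 hold, and let $F$ and $h$ be $\mathcal C^k$ near $S_H$.*

*(a) Suppose $S_H$ is compact and $H|_S$ is continuous at every point of $S_H$. Then there are a profile $\gamma$ and a scalar function $\chi$ such that $B=B_+-\chi(\tau)$ is an exact $\mathcal C^k$ ZCBF with an Osgood rate.*

*(b) Suppose each point of $S_H$ has a neighborhood in $S$ on which $H=H_T$ for some finite $T$. For any $\lambda>0$, put $\nu=\lambda/(3k)$ and $\gamma(s)=e^{-\nu s}$. Then*
$$B=B_+-e^{-\lambda\tau} \tag{10}$$
*is an exact $\mathcal C^k$ ZCBF with gain $\lambda$. Moreover, let $K\subseteq S_H$ be compact with $H=H_T$ on $K$, and let $M$ bound $|\psi_h|$ and $|\partial_t\psi_h|$ on $[0,T+1]\times K$. Then, for $x\in K\cap O$, the integral in (8) can be truncated without error at*
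$$T_1=T+\delta+\nu^{-1}\log\kappa,$$
*and $T_1\to T$ as $\delta\to0$.*

*In both cases, $B$ has the same sign as $H$ at every point.*

*Proof.* (a) Let $M$ bound $|h|$ and $|L_Fh|$ on $S_H$. By Dini's theorem, $\Delta(s)=\max_{S_H}(H-H_s)$ decreases to zero. Choose $\gamma$ with $\gamma(2s+1)\ge2\kappa\Delta(s)$ for all $s\ge0$.

Suppose $\tau(x)\le s$ with $s\ge0$. There is $t_0\le s$ with $a(t_0)\le|H(x)|+\Delta(s)$. By (9),
$$\gamma(2s+1)\le\kappa\big(|H(x)|+\Delta(s)\big),\qquad\text{so}\qquad|H(x)|\ge\frac{\gamma(2s+1)}{2\kappa}.$$
Thus the sublevel sets of $\tau$ are compact subsets of $O$.

We now flatten at the boundary, in the manner of [17]. Let $\zeta$ be smooth, zero on $(-\infty,0]$, with $\zeta''>0$ on $(0,\infty)$. Each $\zeta(j-\tau)$ is $\mathcal C^k$ with compact support in $O$. Choose $c_j>0$ so small that $\sum_{j\ge1}c_j\zeta(j-\tau)$ converges in $\mathcal C^k(\mathbb R^n)$, and that
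$$\chi(s)=\sum_{j\ge1}c_j\zeta(j-s)$$
converges locally uniformly together with two derivatives.

Then $B\in\mathcal C^k$ and $DB=0$ on $S_H\setminus O$. Also, $\chi$ is a strictly convex decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Hence $\alpha=-\chi'\circ\chi^{-1}$, with $\alpha(0)=0$, belongs to $\mathcal K$. It is Osgood because $\int_0^{\chi(0)}ds/\alpha(s)=\int_0^\infty d\tau$. On $O$, $L_FB=-\chi'(\tau)L_F\tau\le\alpha(-B)$.

(b) The hypothesis implies that $H|_S$ is continuous at points of $S_H$, and that every compact $K\subseteq S_H$ has a common $T$. Fix such a $K$ and write $\xi=e^{-\nu\tau}$. Applying (9) at a maximizer $t_0\le T$ gives
$$|H|<\xi\le e^{\nu T_1}|H|\quad\text{on }K\cap O. \tag{11}$$
It follows that $q(t)\le e^{\nu(T_1-t)}$, so the integrand vanishes for $t\ge T_1$. The truncated integral is also strictly decreasing in $\tau$ where it is positive, so it has the same root.

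We next bound the derivatives of $\tau$ on $K\cap O$, where $\xi$ is bounded. At the root,
$$-\partial_\tau G=(k+1)\nu\int_0^{T_1}\frac{q\,(q-1)_+^k}{a}\,dt\ge(k+1)\nu\delta^2.$$
For $i+l\le k$, the derivative $\partial_a^i\partial_\tau^l$ of the integrand is $a^{-1-i}$ times a continuous function of $q$. On $[0,T_1]$, the ratio $q$ and the state derivatives of $\psi_h$ up to order $k$ are bounded, and $a\ge e^{-\nu T_1}\xi$ by (11). Therefore
$$\|\partial_x^i\partial_\tau^lG\|\le C\xi^{-1-i}.$$

We claim that $\|D^j\tau\|\le C\xi^{1-3j}$ for $1\le j\le k$. Differentiating (8) expresses $-\partial_\tau G\,D^j\tau$ as a sum of terms of the form (6), with $G,\tau$ in place of $Q,\rho$. By induction, each term is at most
$$C\xi^{-1-i}\,\xi^{\,l-3(j-i)}=C\xi^{\,2i+l-1-3j}.$$
Every term has $i\ge1$ or $l\ge2$, so $2i+l-1\ge1$, and the claim follows.

Since $e^{-\lambda\tau}=\xi^{3k}$, we obtain
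$$\|D^je^{-\lambda\tau}\|\le C\xi^{3k+1-3j},\qquad1\le j\le k.$$
Given $x_0\in\partial O$, let $K$ be the intersection of $S_H$ with a closed ball about $x_0$. As $H(x_0)=0$, (11) shows that $\xi\to0$ at $x_0$. Hence $B\in\mathcal C^k$ and $DB=0$ on $S_H\setminus O$. On $O$, $L_FB=\lambda e^{-\lambda\tau}L_F\tau\le\lambda(-B)$.

In both cases the sign of $B$ follows from its definition. ∎

The continuity hypothesis in (a) is weaker than the differentiability assumed in [2], and it allows the supremum to be approached only as $t\to\infty$. Part (b) covers the usual computational setting of a known bound on the maximizing time. It allows any number of maximizers and unbounded $S_H$.

**Remark 3.** Implicit differentiation of (8) gives, with $\mu=a^{-2}(q-1)_+^k$,
$$D\tau=\frac{\int\mu\,\big((k+2)q-1\big)\,\partial_x\psi_h\,dt}{(k+1)\int\mu\,|\gamma'(\tau+t)|\,dt}.$$
The gradients $\partial_x\psi_h$ come from the variational equation already used in [2, Remark 1]. Thus the constraint in (7) requires one rollout with its sensitivity and one monotone scalar equation. The function $B_+$ is never evaluated, because the filter keeps the state in $O$.

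## IV. Case Studies

In this section, we analyze two systems with relative-degree-two constraints and $U=[-1,1]$.

### A. Case 1: Strong Central Gravity

Consider radial motion above a body of radius $R\in(0,1)$:
$$\dot p=v,\qquad\dot v=-\max\{p,R\}^{-2}+u,\qquad h=R-p.$$
Gravity exceeds the available thrust for $p<1$. Take $u^*=1$, so that $F$ is globally Lipschitz. For $p\ge R$, define $w(p)=\sqrt2(p-1)/\sqrt p$ and $z=v+w(p)$. Then $w'>0$ and $ww'=1-p^{-2}$, so
$$\dot z=w'(p)z,\qquad\dot p=z-w(p).$$

If $z\ge0$, then $z$ and $\min\{p,1\}$ are nondecreasing, and the trajectory is safe. If $z<0$, then $p$ stays bounded above, and $z$ decreases exponentially until $p$ falls below $R$. Hence
$$S_H=\{p\ge R,\ z\ge0\}.$$
On the curve $z=0$, $p\ge1$, we have $H=R-1<0$, while $H>0$ immediately below it. Thus $H$ is discontinuous and [2, Thm. 1] does not apply.

However, $\min\{p-R,\,1-R,\,z\}$ on $S_H$, extended by zero, is a $0$-margin that is positive on $\Omega$. Hence $\lambda^*=0$. Theorem 1 gives a full exact $\mathcal C^k$ ZCBF for every finite $k$ and every positive gain.

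### B. Case 2: Convergence to a Corner

Next, consider
$$\dot p=-2p+z,\qquad\dot z=-z+p^2u,\qquad h=p(p+1),\qquad u^*=0. \tag{12}$$
Here $L_gh=0$ and $L_gL_fh=(2p+1)p^2$. The next result shows that the bounds of Theorem 1 cannot be improved in general, even by controls other than $u^*$. It also shows that a vanishing boundary gradient can be unavoidable.

**Proposition 1.** *For (12), $S_H$ is compact with nonempty interior, $\lambda^*=1$, and the following hold.*

*(a) A $\mathcal C^k$ function that is negative exactly on $\Omega$ and satisfies (2) with gain $\lambda$ exists if and only if $\lambda>k$. In particular, no such $\mathcal C^\infty$ function has a linear rate.*

*(b) No nonempty subset of $S$ is the zero sublevel set of a ZCBF having zero as a regular value.*

*Proof.* Under $u^*$, $z(t)=ze^{-t}$ and $p(t)=ze^{-t}+(p-z)e^{-2t}$. Thus $e^tp(t)$ moves monotonically from $p$ to $z$. It follows that $S_H=\{b\ge0\}$, where
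$$b=\min\Big\{-p,\ -z,\ \inf_{t\ge0}\,(1+p(t))\Big\}.$$
This set is compact, since $p(\log2)=(p+z)/4$. Near the origin, it coincides with the third quadrant.

The function $b$ is concave, Lipschitz, and positive at $x_0=(-\frac12,-\frac12)$, so $\Omega=\{b>0\}$. The formulas above show that $b_+$ is a $1$-margin. Hence $\lambda^*\le1$, and Theorem 1(a) gives existence for $\lambda>k$.

Conversely, let $B$ be as in (a), so that $B(0)=0$. Suppose that its Taylor polynomial of degree $k$ at the origin is nonzero, and let $P$ be its lowest nonzero homogeneous term. Then $P\le0$ on the third quadrant and $P\ge0$ on the other three. If $P$ is even, it vanishes on the third quadrant. If it is odd, it vanishes on the second. Either way $P=0$, a contradiction. Hence $B(x)=o(\|x\|^k)$.

Let $\lambda'>\lambda$. At each point of $\Omega$, some input satisfies $\dot B<\lambda'(-B)$. Since $U$ is convex, a partition of unity gives a smooth feedback $\Omega\to U$ with this property. Its trajectory from $x_0$ satisfies $-B(x(t))\ge e^{-\lambda't}|B(x_0)|$, and so remains in $\Omega$ for all time.

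Under any input, $\ell=\max\{|p|,|z|\}$ satisfies $\dot\ell\le-\ell+\ell^2$ almost everywhere. Starting from $x_0$, this gives $\ell(t)\le1/(1+e^t)\le e^{-t}$. Letting $\lambda'\downarrow\lambda$ for each fixed $t$, we find
$$e^{-\lambda t}|B(x_0)|\le\max_{\|x\|_\infty\le e^{-t}}|B(x)|=o(e^{-kt}).$$
Therefore $\lambda>k$. Together with Theorem 1(a), this also gives $\lambda^*\ge1$.

For (b), suppose that $Z=\{B\le0\}\subseteq S$ is such a set. By (2) and regularity, each point of $Z$ has an admissible velocity in the contingent cone to $Z$. The velocity sets are compact and convex, so the viability theorem [18, Ch. 3] gives, from each point of $Z$, a trajectory that remains in $Z$ throughout its interval of existence. On $S$,
$$\tfrac d{dt}(p^2+z^2)\le-4p^2+4|pz|-2z^2\le-\tfrac12(p^2+z^2).$$
These trajectories are thus global and converge to the origin, so $0\in Z$.

Since $Z\subseteq\{p\le0\}$, we have $B(0)=0$, and $DB(0)$ is a positive multiple of $(1,0)$. Hence $(-\epsilon,\epsilon)\in Z$ for small $\epsilon>0$. From this point, every input gives $\ell\le\epsilon$, and therefore $p(\log4)=\epsilon/8+O(\epsilon^2)>0$. Every trajectory from it leaves $S$, a contradiction. ∎

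In this example, $H\equiv0$ on $S_H$, so $H$ imposes no condition on the input in $\Omega$. Any method that produces a ZCBF with nonzero boundary gradient certifies no state at all. Theorem 1 certifies all of $S_H$.

## V. Conclusions

We have shown that, for evading maneuvers with Lipschitz closed loop, differentiability of $H$ is not needed to certify all of $S_H$ with one smooth ZCBF. Class $\mathcal C^k$ is available at every gain above $k\lambda^*$, and class $\mathcal C^\infty$ at every superlinear rate. For $\mathcal C^k$ data with locally bounded maximizing time, one finite rollout gives a $\mathcal C^k$ ZCBF with any positive gain. For $k\ge2$, the threshold $k\lambda^*$ is optimal as a general bound, but we have not determined the best gain for each individual system. Other open directions are discontinuous maneuvers, efficient evaluation when $H$ jumps, and the effect of numerical quadrature in (8).
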